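# An Arzelà–Ascoli Theorem for Exact Lagrangians in Cotangent Bundles, over a Finite Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed exact Lagrangian submanifolds of the cotangent bundle of a closed manifold are multivalued analogues of differentials. For them, Viterbo's spectral distance replaces the uniform distance. We characterize the precompact sets for this distance when the coefficient field is finite. Over such a field, the Lagrangians of bounded volume in a fixed disc bundle form a precompact set, with polynomial metric entropy. When the base is the standard flat torus, the volume bound alone suffices. No curvature bound is needed. We give applications to minimax value functions and to Hamiltonian diffeomorphisms supported in a fixed ball.

**Mathematics Subject Classification (2020):** 53D12, 49J52, 35A27, 55N31

**Key words:** subdifferentials, uniform convergence, exact Lagrangians, spectral distance, compactness, barcodes

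## 1. Introduction

In 1999, Jourani [16] obtained the following extension of a finite dimensional result of Ioffe [15].

**THEOREM 1.1.** *Let $f,f_j$ be lower semicontinuous real valued functions on a Banach space, with $f_j\to f$ uniformly near $x_0$. Then*
$$\partial_Gf(x_0)\subset\limsup_{j\to\infty,\ x\to x_0}\partial_Gf_j(x).$$

To use this theorem one needs a uniformly convergent sequence. In finite dimensions, the Arzelà–Ascoli theorem supplies one from a bound on the gradients.

Parametric problems and Hamilton–Jacobi equations lead to multivalued differentials, such as $\{(x,\partial_xS(x,\xi)):\partial_\xi S(x,\xi)=0\}$. On a closed manifold $N$, a natural class of such objects is the set $\mathfrak L(N)$ of closed, connected, embedded exact Lagrangian submanifolds of $T^*N$. It carries Viterbo's spectral distance $\gamma$ [20], which depends on a coefficient field and satisfies
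$$\gamma(\operatorname{gph}df,\operatorname{gph}dg)=\max(f-g)-\min(f-g).$$

Every element of the completion [14] has a closed *$\gamma$-support* in $T^*N$ [23]. For a continuous function, this support is Vichery's homological subdifferential [2], which contains the G-subdifferential in the Lipschitz case [19]. Theorem 1.1 has the following counterpart, due to Seyfaddini and Viterbo for smooth limits (see [19, 23]).

**THEOREM 1.2.** *If $L_j\in\mathfrak L(N)$ converges to $L_\infty$ in the $\gamma$-completion, then*
$$\gamma\text{-}\mathrm{supp}(L_\infty)\subset\limsup_{j\to\infty}L_j .$$

This paper supplies the corresponding compactness theorem, for a finite coefficient field. A bound on the covectors no longer suffices, since a Lagrangian can fold arbitrarily often inside a fixed disc bundle.

We first give a necessary and sufficient condition for precompactness (Theorem 3.1). We then show that the size of a multivalued differential, measured by its volume, forces convergence: *every sequence of bounded volume in a fixed disc bundle has a $\gamma$-Cauchy subsequence* (Theorem 3.2). Over the standard flat torus, no disc bundle is needed (Theorem 3.3). We do not settle the case of characteristic zero, nor that of unbounded covectors over a general base.

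The closest earlier results known to us are the following.

- Chassé [5] obtains compactness for Hofer-type metrics under geometric bounds that include a bound on curvature.
- Fu [7] studies $L^1$ limits of functions whose gradient graphs have bounded volume.
- Ambrosioni, Biran and Cornea [1], and Guillermou, Viterbo and Zhang [13], approximate Lagrangians by iterated cones of cotangent fibres.
- Çineli, Ginzburg and Gürel [6] bound numbers of bars by volumes.

We use the ideas of the last two items. The passage from stalks to global estimates is in the spirit of Guillermou and Vichery [11], and Section 5 is inspired by Viterbo's isoperimetric inequality [21]. Our main additional step is an indecomposability argument, which confines the relevant actions, degrees and covectors to bounded ranges. A counting argument then gives compactness.

## 2. Notations and Preliminaries

Throughout, $N$ is a closed connected Riemannian manifold of dimension $n\ge1$, $T^*N$ has the Sasaki metric, and $k$ is a field. The letter $C$ denotes constants depending only on $N$. *Precompact* means totally bounded.

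We use the notations of [17]. For a manifold $X$, Tamarkin's category $\mathcal D(X)$ [10, 18] is the full triangulated subcategory of $D^b(k_{X\times\mathbb R})$ formed by the objects $F$ with $F*k_{[0,\infty)}\simeq F$. Here $*$ is convolution in the variable $t\in\mathbb R$. Translation in $t$ by $c$ is denoted by $T_c$. For $c\ge0$, the map $k_{[0,\infty)}\to k_{[c,\infty)}$ induces a natural morphism
$$\tau_c:F\to T_cF,$$
and $\tau_a\tau_b=\tau_{a+b}$.

We write $F_x$ for the restriction to $\{x\}\times\mathbb R$, and $F_Z=F\otimes k_{Z\times\mathbb R}$ for a locally closed set $Z\subset X$. The following exact functors preserve Tamarkin's categories and commute with $T_c$ and $\tau_c$:

- inverse images and proper direct images in the variable $x$;
- the functors $F\mapsto F_Z$ and $F\mapsto F*k_{[0,\lambda)}$;
- the shears $(x,t)\mapsto(x,t+g(x))$.

Their compositions will be called *admissible*.

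Covectors of $X\times\mathbb R$ are written $(\xi,\tau)$, and $SS(F)$ is the microsupport. The set $RS(F)\subset T^*X$ is the closure of
$$\{(x,\xi/\tau):(x,t;\xi,\tau)\in SS(F),\ \tau>0\}.$$
If $RS(F)$ misses $T^*U$ for an open set $U$, then $F$ vanishes over $U$.

We write
$$F\prec_aG$$
when $\tau_a:F\to T_aF$ factors through $G$. We call $F$ *$a$-torsion* if $F\prec_a0$. The relation $\prec_a$ is preserved by admissible functors, by finite direct sums, and by increasing $a$.

A *bar* is an object $k_{[\alpha,\beta)}[d]$ on $\mathbb R$, with $-\infty<\alpha<\beta\le\infty$. Its length is $\beta-\alpha$.

The known results that we need are collected in the next statement.

**THEOREM 2.1.**

*(i) [8, 22] Let $L\in\mathfrak L(N)$, and let $f_L$ be a primitive of $p\,dx$ on $L$. There is $F_L\in\mathcal D(N)$ that vanishes for $t\ll0$, is the constant sheaf $k$ for $t\gg0$, and whose microsupport outside the zero section is*
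$$\{(x,-f_L(x,p);\tau p,\tau):(x,p)\in L,\ \tau>0\}.$$
*It is simple along this set. Changing the primitive translates $F_L$.*

*(ii) [8, 22] The group $\operatorname{Hom}(F_L,T_cF_L[j])$ is zero for $c<0$ and is $H^j(N;k)$ for $c>0$. The morphisms $\tau$ induce isomorphisms between these groups for positive values of $c$.*

*(iii) [12; 2, §2.2] Call $F,G$ $(a,b)$-isomorphic, where $a,b\ge0$, if there are $u:F\to T_aG$ and $v:G\to T_bF$ with $T_av\circ u=\tau_{a+b}$ and $T_bu\circ v=\tau_{a+b}$. Let $\operatorname{dist}(L,L')$ be the infimum of the numbers $a+b$ such that $F_L$ is $(a,b)$-isomorphic to a translate of $F_{L'}$. Then*
$$\operatorname{dist}(L,L')\le\gamma(L,L')\le2\operatorname{dist}(L,L').$$

*(iv) [9; 3, §4] Let $H\in C_c^\infty(T^*N)$ have time-one map $\varphi$. Let $G\in\mathcal D(N)$ and $c>\max H-\min H$. Then $G\prec_cG'$ for some $G'\in\mathcal D(N)$ with $RS(G')=\varphi(RS(G))$.*

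*In (v) and (vi), $s$ is an additional real variable, $\zeta$ is its covector, and $\mathrm{pr}$ is the projection forgetting $s$.*

*(v) [10; 3, §4] If $K\in\mathcal D(X\times(-1,2))$ and $SS(K)\subset\{|\zeta|\le a\tau\}$, then $R\mathrm{pr}_!K_{X\times[0,1)}$ and $R\mathrm{pr}_!K_{X\times(0,1]}$ are $c$-torsion for every $c>2a$.*

*(vi) [10, §1; 18] Let $K\in D^b(k_{Y\times\mathbb R_s})$. Every $(y;\eta)\in SS(R\mathrm{pr}_!K)$ is a limit of points $(y_j;\eta_j)$ for which there are $s_j,\zeta_j$ with $(y_j,s_j;\eta_j,\zeta_j)\in SS(K)$ and $\zeta_j\to0$.*

*(vii) [4] If $A,M$ are finite sums of bars and $A\prec_\varepsilon M$, then the number of bars of $A$ longer than $\varepsilon$ is at most the number of bars of $M$.*

For (vii), note that the image of $H^j(\tau_\varepsilon)$ is a subquotient of $H^j(M)$. Passing to a subquotient does not increase the number of bars.

Call $x\in N$ *regular* for $L$ if $T_x^*N$ is transverse to $L$ and $f_L$ takes distinct values on $L\cap T_x^*N$. Almost every point is regular. This follows from Sard's theorem and from the fact that, $L$ being embedded, the difference of two local branches of $f_L$ has no critical point.

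At a regular point, $(F_L)_x$ is a finite sum of bars by (i). Their finite endpoints are the values of $-f_L$ on $L\cap T_x^*N$, each occurring once. Exactly one bar is infinite, and it has $d=0$. Let $b_\varepsilon(L,x)$ be the number of bars longer than $\varepsilon$, and put
$$B_\varepsilon(L)=\int_Nb_\varepsilon(L,x)\,dx .$$
An upper integral suffices for all our uses. The projection $T^*N\to N$ is 1-Lipschitz, so the area formula gives
$$B_\varepsilon(L)\le\int_N\#(L\cap T_x^*N)\,dx\le\operatorname{vol}(L).\tag{2.1}$$

**DEFINITION 2.2.** An object $G\in\mathcal D(N)$ is *$R$-Lipschitz* if $SS(G)\subset\{|\xi|\le R\tau\}$. An object $F$ is *$(R,\varepsilon)$-Lipschitz* if $F\prec_\varepsilon G$ for some $R$-Lipschitz $G$. A family $\mathcal A\subset\mathfrak L(N)$ is *equicontinuous* if for every $\varepsilon>0$ there is $R$ such that $F_L$ is $(R,\varepsilon)$-Lipschitz for all $L\in\mathcal A$.

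This imitates the description of equicontinuity by uniform Lipschitz approximation. If $L\subset\{|p|\le R\}$, then $F_L$ is $R$-Lipschitz. Hence every family contained in a fixed disc bundle is equicontinuous.

## 3. The Compactness Theorems

We begin with the characterization of precompact sets.

**THEOREM 3.1.** *Let $k$ be finite. A family $\mathcal A\subset\mathfrak L(N)$ is $\gamma$-precompact if and only if*

*(i) $\mathcal A$ is equicontinuous, and*

*(ii) $\sup_{L\in\mathcal A}B_\varepsilon(L)<\infty$ for every $\varepsilon>0$.*

Condition (ii) bounds only the number of long bars. Nothing is assumed about their lengths, positions or degrees. For graphs of differentials it is automatic, since each stalk has one bar.

Let $\mathcal N(\mathcal A,\varepsilon)$ be the least number of sets of $\gamma$-diameter at most $\varepsilon$ that cover $\mathcal A$.

**THEOREM 3.2.** *Let $k$ be a field with $q<\infty$ elements, and let $R,V\ge1$. The family*
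$$\mathcal A=\{L\in\mathfrak L(N):L\subset\{|p|\le R\},\ \operatorname{vol}(L)\le V\}$$
*is $\gamma$-precompact. For $0<\varepsilon\le1$,*
$$\mathcal N(\mathcal A,\varepsilon)\le q^{\,CV^2(R/\varepsilon)^{2n}}.$$

**THEOREM 3.3.** *Let $k$ be a field with $q<\infty$ elements, let $N=\mathbb R^n/\mathbb Z^n$ with its standard metric, and let $V\ge1$. The family*
$$\mathcal A=\{L\in\mathfrak L(N):\operatorname{vol}(L)\le V\}$$
*is $\gamma$-precompact. For $0<\varepsilon\le1$,*
$$\mathcal N(\mathcal A,\varepsilon)\le q^{\,CV^{2n+2}\varepsilon^{-n(n+1)}}.$$

We do not claim that these exponents are optimal. The three theorems follow from two propositions, proved in Sections 4 and 5.

**PROPOSITION 3.4.** *Let $k$ have $q<\infty$ elements, let $0<\varepsilon\le1\le R$, and let $b>0$. Let $\mathcal A$ be the set of all $L\in\mathfrak L(N)$ such that $F_L$ is $(R,\varepsilon)$-Lipschitz and $B_\varepsilon(L)\le b$. Then*
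$$\mathcal N(\mathcal A,C\varepsilon)\le q^{\,Cb^2(R/\varepsilon)^{2n}}.$$

**PROPOSITION 3.5.** *Let $k$ be any field, $N=\mathbb R^n/\mathbb Z^n$, $V\ge1$ and $0<\varepsilon\le1$. If $L\in\mathfrak L(N)$ has volume at most $V$, then $F_L$ is $(CV\varepsilon^{-(n-1)/2},\varepsilon)$-Lipschitz.*

*Proof of Theorems 3.1–3.3.* Proposition 3.4 gives the sufficiency in Theorem 3.1. Applied with $\varepsilon/C$ in place of $\varepsilon$, and combined with (2.1), it gives Theorem 3.2. With the value of $R$ provided by Proposition 3.5, it gives Theorem 3.3.

It remains to prove the necessity in Theorem 3.1. Let $\mathcal A$ be precompact and let $\varepsilon>0$. By Theorem 2.1(iii), there are $L_1,\dots,L_l$ such that every $L\in\mathcal A$ satisfies $F_L\prec_\varepsilon T_cF_{L_i}$ for some $i$ and $c$. The $L_i$ lie in one disc bundle, which proves (i).

By Theorem 2.1(vii), $b_\varepsilon(L,x)\le\#(L_i\cap T_x^*N)$ for almost every $x$. Thus $B_\varepsilon(L)\le\max_i\operatorname{vol}(L_i)$, which proves (ii). $\square$

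## 4. Proof of Proposition 3.4

We need three lemmas. The first is formal.

**LEMMA 4.1.**

*(i) If $A\prec_aB$ and $B\prec_bE$, then $A\prec_{a+b}E$.*

*(ii) Let $A\xrightarrow{i}F\xrightarrow{j}B\xrightarrow{\delta}A[1]$ be a distinguished triangle, with $A\prec_aA'$ and $B\prec_aB'$. Then $F\prec_{4a}G$ for an object $G$ in a distinguished triangle $T_aA'\to G\to B'\to T_aA'[1]$.*

*(iii) If a morphism $A\to B$ has an $a$-torsion cone, then $A\prec_{4a}B$ and $B\prec_{4a}T_aA$.*

*(iv) Let $A\xrightarrow{i}F\xrightarrow{j}B\xrightarrow{\delta}A[1]$ be a distinguished triangle with $\tau_a\delta=0$ and $\operatorname{Hom}(F,T_aF)=k\tau_a$. Then $A$ or $B$ is $2a$-torsion.*

*Proof.* We omit the translation functors on morphisms. By naturality, $\tau$ commutes with every morphism. Assertion (i) follows by composing the two factorizations.

(ii) Write the given factorizations as $\tau_a=v_Au_A$ and $\tau_a=v_Bu_B$. Define $G$ by the connecting morphism
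$$u_A\delta v_B:B'\to T_aA'[1].$$
The pair $(u_A\tau_a,u_B)$ commutes with the connecting morphisms, so it extends to a morphism from the triangle of $F$ to that of $G$. Likewise, $(v_A,\tau_av_B)$ extends to a morphism from the triangle of $G$ to that of $T_{2a}F$.

Let $w:F\to G\to T_{2a}F$ be the resulting composition, and put $e=w-\tau_{2a}$. Then $ei=0$ and $je=0$. The first equality shows that $e$ factors through $j$, and the second then gives $e^2=0$. Hence $(\tau_{2a}-e)w=\tau_{4a}$, and this morphism factors through $G$.

(iii) Apply (ii) to two rotations of the triangle of the morphism, replacing the cone by $0$.

(iv) Since $\delta\tau_a=0$, there is $g:B\to T_aF$ with $jg=\tau_a$. Write $gj=\kappa\tau_a$ with $\kappa\in k$.

If $\kappa\ne0$, then $i\tau_a=\kappa^{-1}gji=0$. Thus $\tau_a:A\to T_aA$ factors through $\delta[-1]$, and $\tau_{2a}$ vanishes on $A$.

If $\kappa=0$, then $g$ factors through $\delta$. Thus $\tau_ag=0$, and $\tau_{2a}=j\tau_ag$ vanishes on $B$. $\square$

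Fix $r_0\in(0,1/3]$ smaller than the injectivity radius of $N$.

**LEMMA 4.2.** *Let $F$ be $(R,\varepsilon)$-Lipschitz, with $0<\varepsilon\le1\le R$. Let $U$ be the open ball of radius $r=r_0\varepsilon/R$ about a point $x\in N$. Then*
$$F|_U\prec_{16\varepsilon}k_U\boxtimes T_{2\varepsilon}F_x .$$

*Proof.* Put $h(y,s)=\exp_x(s\exp_x^{-1}y)$ for $y\in U$ and $s\in(-1,2)$. For an interval $J\subset[0,1]$, consider the admissible functor
$$M^JF=R\mathrm{pr}_!\big((h^{-1}F)_{U\times J}\big).$$

Choose an $R$-Lipschitz $G$ with $F\prec_\varepsilon G$. The map $h\times\mathrm{id}_{\mathbb R}$ is noncharacteristic for $G$, and $|\partial_sh|\le r$. Therefore $SS(h^{-1}G)\subset\{|\zeta|\le Rr\tau\}$. Since $2Rr<\varepsilon$, Theorem 2.1(v) shows that $M^{[0,1)}G$ and $M^{(0,1]}G$ are $\varepsilon$-torsion. Hence $M^{[0,1)}F$ and $M^{(0,1]}F$ are $2\varepsilon$-torsion.

Up to a shift, these two objects are the cones of the restrictions to $s=1$ and $s=0$:
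$$M^{[0,1]}F\to F|_U,\qquad M^{[0,1]}F\to k_U\boxtimes F_x .$$
Lemma 4.1(iii) now gives
$$F|_U\prec_{8\varepsilon}T_{2\varepsilon}M^{[0,1]}F\prec_{8\varepsilon}k_U\boxtimes T_{2\varepsilon}F_x.\qquad\square$$

An *iterated extension* of a finite list of objects is an object built by successive distinguished triangles, using each member of the list once. By the octahedral axiom, the members may be added one at a time.

**LEMMA 4.3.** *Suppose that $F_\sigma\prec_aG^\sigma$ for each open simplex $\sigma$ of a triangulation of $N$. Then $F\prec_{4^na}G$, where $G$ is an iterated extension of translates $T_{c_\sigma}G^\sigma$ with $c_\sigma\in a\mathbb Z\cap[0,4^na]$.*

*Proof.* Let $N_j$ be the $j$-skeleton. Apply Lemma 4.1(ii) successively, for $j=1,\dots,n$, to the triangles
$$\bigoplus_{\dim\sigma=j}F_\sigma\to F_{N_j}\to F_{N_{j-1}}\xrightarrow{+1}.\qquad\square$$

We also use three elementary computations of the graded spaces $\operatorname{Ext}^*$.

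- For open simplices, $\operatorname{Ext}^*(k_\sigma,k_{\sigma'})$ is $k$, in degree $\dim\sigma'-\dim\sigma$, if $\sigma$ is a face of $\sigma'$. Otherwise it is zero.
- The space $\operatorname{Ext}^*(k_{[\alpha,\infty)},k_{[\alpha',\infty)})$ has dimension at most one.
- For intervals $I,I'$ of the form $[\alpha,\beta)$, the space $\operatorname{Ext}^*(k_I,k_{I'})$ lies in degrees $0$ and $1$. It vanishes if their closures are disjoint.

The Künneth formula gives the corresponding spaces for external products.

*Proof of Proposition 3.4.* Assume $\mathcal A\ne\emptyset$, and put $r=r_0\varepsilon/R$. Choose a triangulation whose simplices have diameter less than $r/2$, and such that each ball of radius $r$ meets at most $C$ simplices. An edgewise subdivision of a fixed smooth triangulation has these properties. The same triangulation is used for all of $\mathcal A$.

Let $L\in\mathcal A$ and $F=F_L$.

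*Step 1. Choice of fibres.* For each simplex $\sigma$, take a ball of radius $r/2$ centred in $\sigma$. Among its regular points, choose $x_\sigma$ minimizing $b_\varepsilon(L,\cdot)$. These balls have bounded overlap, so
$$\sum_\sigma b_\varepsilon(L,x_\sigma)\le m,\tag{4.1}$$
where $m\le Cbr^{-n}$ is an integer independent of $L$. Each term is at least one, so there are at most $m$ simplices.

Let $M_\sigma$ be the sum of the bars of $F_{x_\sigma}$ longer than $\varepsilon$. The other bars are $\varepsilon$-torsion, so $F_{x_\sigma}\prec_\varepsilon M_\sigma$. The ball of radius $r$ about $x_\sigma$ contains $\sigma$. Lemma 4.2 therefore yields
$$F_\sigma\prec_{17\varepsilon}k_\sigma\boxtimes T_{2\varepsilon}M_\sigma.\tag{4.2}$$

*Step 2. The long bars lie in a bounded range.* Set
$$\eta=17\cdot4^n\varepsilon,\qquad\lambda=2\eta,\qquad Q=F*k_{[0,\lambda)}.$$
There is a distinguished triangle $Q\to F\xrightarrow{\tau_\lambda}T_\lambda F\to Q[1]$. By Theorem 2.1(ii),
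$$\operatorname{RHom}(F,T_\eta Q)=0,\qquad\operatorname{RHom}(F,T_{\eta-\lambda}F)=0.$$
It follows that
$$\operatorname{Hom}(Q,T_\eta Q)\simeq\operatorname{Hom}(F,T_{\eta-\lambda}Q[1])\simeq\operatorname{Hom}(F,T_\eta F)\simeq k.\tag{4.3}$$

The convolution of a bar with $k_{[0,\lambda)}$ is a sum of at most two bars, each of length at most $\lambda$. If $\beta-\alpha\ge\lambda$, then
$$k_{[\alpha,\beta)}[d]*k_{[0,\lambda)}\simeq k_{[\alpha,\alpha+\lambda)}[d]\oplus k_{[\beta,\beta+\lambda)}[d-1],\tag{4.4}$$
where the second term is absent if $\beta=\infty$. Applying (4.4) to the infinite bar of a stalk shows that $\tau_\eta$ is nonzero on $Q$.

Convolve (4.2) with $k_{[0,\lambda)}$ and apply Lemma 4.3. We obtain $Q\prec_\eta P$, where $P$ is an iterated extension of at most $2m$ objects $k_\sigma\boxtimes k_I[d]$, with each $I$ of length at most $\lambda$.

Join two of these objects by an edge when the closures of their intervals meet and their degrees differ by at most $n+1$. If $E,E'$ belong to different components of this graph, then $\operatorname{Hom}(E,E'[1])=0$. By induction on the number of extensions,
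$$P=\bigoplus_cP_c,$$
where $P_c$ is an iterated extension of the objects in the component $c$.

Consequently $\tau_\eta:Q\to T_\eta Q$ is a sum of morphisms, each factoring through one $P_c$. One of them is nonzero. By (4.3), it is a nonzero multiple of $\tau_\eta$. Thus
$$Q\prec_\eta P_c\tag{4.5}$$
for a single component $c$.

Since this component is connected, $P_c$ is supported in $N\times J$ for an interval $J$ of length at most $2m\lambda$. Its cohomology sheaves lie in an interval of degrees of length at most $2m(n+1)$.

Let $k_{[\alpha,\beta)}[d]$ be a bar of some $F_{x_\sigma}$ that is longer than $\lambda$. By (4.4), $\tau_\eta$ is nonzero on the stalk of $H^{-d}(Q)$ at $(x_\sigma,\alpha+\eta)$. If $\beta$ is finite, it is also nonzero on the stalk of $H^{1-d}(Q)$ at $(x_\sigma,\beta+\eta)$. By (4.5), the corresponding stalks of $P_c$ are nonzero.

The infinite bars have $d=0$. We may therefore add a constant to the primitive $f_L$ so that

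$$\begin{gathered}\text{every bar of every }F_{x_\sigma}\text{ longer than }\lambda\text{ has}\\ \text{its finite endpoints in }[0,2m\lambda]\text{ and }|d|\le2m(n+1).\end{gathered}\tag{4.6}$$

*Step 3. Reduction to a finite list.* Discard the bars of $F_{x_\sigma}$ of length at most $\lambda$. Round the finite endpoints of the others upward to $\varepsilon\mathbb Z$, and call the resulting sum $M'_\sigma$. The morphism $\tau_\varepsilon$ of a bar factors through the rounded bar. Hence $F_{x_\sigma}\prec_{\lambda+\varepsilon}M'_\sigma$.

Lemmas 4.2 and 4.3 give
$$F\prec_aG,\qquad a=4^n(\lambda+17\varepsilon)\le C\varepsilon,$$
where $G$ is an iterated extension of translates of the objects $k_\sigma\boxtimes M'_\sigma$. All translations involved belong to $\varepsilon\mathbb Z\cap[0,C\varepsilon]$.

A finite bar is an extension of two infinite bars. By (4.1) and (4.6), $G$ is thus an iterated extension of at most $2m$ members of the set
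$$\mathcal G=\{k_\sigma\boxtimes k_{[j\varepsilon,\infty)}[d]:\ j,d\in\mathbb Z,\ |j|,|d|\le Cm\}.$$
This set does not depend on $L$ and has at most $Cm^3$ elements.

To add one member to an iterated extension, we choose that member and a connecting morphism. The latter lies in a vector space of dimension at most $2m$. Hence the number of possible isomorphism classes of $G$ is at most
$$(1+Cm^3)^{2m}q^{4m^2}.$$
Fix one representative of each class. For each representative, $\operatorname{Hom}(G,T_aG)$ has at most $q^{4m^2}$ elements.

*Step 4. Counting.* For each $L\in\mathcal A$, choose a representative $G$ and a factorization
$$F_L\xrightarrow{u}G\xrightarrow{v}T_aF_L,\qquad vu=\tau_a.$$
Assign to $L$ the pair $(G,uv)$, where $uv\in\operatorname{Hom}(G,T_aG)$. There are at most $q^{Cm^2}$ such pairs.

Suppose that $L_1$ and $L_2$ receive the same pair, so that $u_1v_1=u_2v_2$. The morphisms $v_2u_1:F_{L_1}\to T_aF_{L_2}$ and $v_1u_2:F_{L_2}\to T_aF_{L_1}$ satisfy
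$$(v_1u_2)(v_2u_1)=v_1(u_1v_1)u_1=\tau_{2a}.$$
The same holds with the indices exchanged. So $F_{L_1}$ and $F_{L_2}$ are $(a,a)$-isomorphic, and Theorem 2.1(iii) gives $\gamma(L_1,L_2)\le4a\le C\varepsilon$. Since $m\le Cb(R/\varepsilon)^n$, the proposition follows. $\square$

## 5. Proof of Proposition 3.5

In this section $N=\mathbb R^n/\mathbb Z^n$, and $\rho$ is the reciprocal of a positive integer. Given $a_i,b_i\in\mathbb R/\rho\mathbb Z$ for $2\le i\le n$, define the closed set
$$\Gamma=\{(x,p)\in T^*N:\ \text{for every }i\ge2,\ x_i\equiv a_i\ \text{or}\ p_i\equiv b_i\pmod\rho\}.$$
It is a product of square grids and imposes no condition on $(x_1,p_1)$. For $n=1$ it is all of $T^*N$.

**LEMMA 5.1.** *Let $G\in\mathcal D(N)$ be $R'$-Lipschitz for some $R'\ge1$. If $RS(G)\cap\Gamma=\emptyset$, then $G$ is $3n4^n\rho^2$-torsion. This bound does not depend on $R'$.*

*Proof.* Fix $y\in N$. For $i\ge2$, choose $c_i\in(-\rho,0]$ with $y_i+c_i\equiv a_i\pmod\rho$.

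There is a step function with values in $\{c_i,c_i+\rho\}$, jumping only on $b_i+\rho\mathbb Z$, that has a primitive bounded by $\rho^2$. Indeed, on each successive interval we can choose the value so that the increment of the primitive has sign opposite to its current value, or is zero.

Mollify this primitive to obtain $\psi_i$, and put $\psi(p)=\sum_{i\ge2}\psi_i(p_i)$. Then $|\psi|\le(n-1)\rho^2$. For a sufficiently narrow mollifier, the set
$$\{(y+\nabla\psi(p),p):p\in\mathbb R^n\}$$
lies within any prescribed distance of $\Gamma$. We may thus assume that it misses the compact set $RS(G)$.

Cut off $\psi$ outside $\{|p|\le R'+1\}$. With the appropriate sign, the resulting Hamiltonian has time-one map $(x,p)\mapsto(x-\nabla\psi(p),p)$ on $RS(G)$. This map moves $RS(G)$ off $T_y^*N$, and hence off $T^*U$ for some neighbourhood $U$ of $y$. By Theorem 2.1(iv), $G_y$ is $2n\rho^2$-torsion.

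This holds for every $y$. Apply Lemma 4.2 to $G$ with $16\varepsilon\le\rho^2$. It shows that $G_\sigma$ is $3n\rho^2$-torsion for every simplex of a sufficiently fine triangulation. Lemma 4.3 concludes the proof. $\square$

*Proof of Proposition 3.5.* Put
$$F=F_L,\qquad a=3n4^n\rho^2,\qquad Z=2^nV\rho^{1-n}.$$
The value of $\rho$ will be fixed at the end.

*Step 1. A thin slice of $L$.* Choose $z\in[Z,2Z]$ and the parameters $a_i,b_i$ independently and uniformly at random. For $I\subset\{2,\dots,n\}$, consider the map
$$L\to\mathbb R\times(\mathbb R/\rho\mathbb Z)^{n-1}$$
whose components are $p_1$, the $x_i$ with $i\in I$, and the $p_i$ with $i\ge2$ and $i\notin I$. It is 1-Lipschitz, so its image has measure at most $V$.

Summing over $I$, the probability that $L\cap\{p_1=z\}$ meets $\Gamma$ is at most
$$\frac{2^{n-1}V}{Z\rho^{n-1}}=\frac12 .$$
We fix the parameters so that
$$L\cap\{p_1=z\}\cap\Gamma=\emptyset.\tag{5.1}$$

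*Step 2. A one-sided Lipschitz envelope.* Let $\mu(x,s,t)=(x+se_1,t-zs)$. For an interval $J\subset\mathbb R$, define the admissible functor
$$A^JG=R\mathrm{pr}_!\big(\mu^{-1}G\otimes k_{\{s\in J\}}\big).$$
These are microlocal cut-off functors in the sense of [17, 18]. The functor $A^{[0,\infty)}$ is the analogue of the envelope $\sup_{s\ge0}\{f(x+se_1)-zs\}$.

Since $\mu$ is a submersion, a covector of $SS(\mu^{-1}G)$ has components $(\xi,\zeta,\tau)$, where $(\xi,\tau)$ is a covector of $SS(G)$ at the image point and
$$\zeta=\xi_1-z\tau.$$
Tensoring with $k_{\{s\ge0\}}$ is noncharacteristic. It can only add a nonnegative number to $\zeta$, and only at $s=0$. Theorem 2.1(vi) therefore has two consequences.

(a) If all covectors $(\xi,\tau)$ of $SS(G)$ lie in a fixed closed cone, then those of $SS(A^{[0,\infty)}G)$ lie in that cone and satisfy $\xi_1\le z\tau$.

(b) The object $A^{\mathbb R}F$ is $R'$-Lipschitz for some $R'$. Since $L$ is compact, each point of $RS(A^{\mathbb R}F)$ differs from a point of $L\cap\{p_1=z\}$ only in the coordinate $x_1$.

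By (b), (5.1) and Lemma 5.1, the object $A^{\mathbb R}F$ is $a$-torsion.

*Step 3. The envelope is close to $F$.* Consider the distinguished triangle
$$A^{[0,\infty)}F\to F\to A^{(0,\infty)}F[1]\xrightarrow{\delta}A^{[0,\infty)}F[1].$$
The morphism $k_{(0,\infty)}\to k_{[0,\infty)}$ factors through $k_{\mathbb R}$. Hence $\delta$ factors through $A^{\mathbb R}F[1]$, and $\tau_a\delta=0$. Moreover $\operatorname{Hom}(F,T_aF)=k\tau_a$, by Theorem 2.1(i) and (ii). Lemma 4.1(iv) shows that $A^{[0,\infty)}F$ or $A^{(0,\infty)}F$ is $2a$-torsion.

We exclude the first possibility. Let $F_0=k_{\{t\ge0\}}$ be the sheaf of the zero section. Since $z>0$, the stalks of $A^{(0,\infty)}F_0$ are $R\Gamma_c((0,t/z];k)=0$. The Lagrangian $L$ is at finite distance from the zero section, so $F\prec_cT_{c'}F_0$ for some $c,c'$. Thus $A^{(0,\infty)}F$ is $c$-torsion. If $A^{[0,\infty)}F$ were also torsion, then $F$ would be torsion by Lemma 4.1(ii). This is impossible, because its regular stalks contain an infinite bar.

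So $A^{(0,\infty)}F$ is $2a$-torsion, and Lemma 4.1(iii) gives
$$F\prec_{8a}T_{2a}A^{[0,\infty)}F.$$

*Step 4. All directions.* Repeat Steps 1–3, always for the same $F$, in the $2n$ directions $\pm e_1,\dots,\pm e_n$. We obtain admissible functors $A_1,\dots,A_{2n}$, each including the translation $T_{2a}$, such that $F\prec_{8a}A_jF$. Applying $A_1\cdots A_{j-1}$ to the $j$-th relation and using Lemma 4.1(i), we get
$$F\prec_{16na}A_1\cdots A_{2n}F.$$

By (a), the microsupport of the last object satisfies $|\xi_i|\le2Z\tau$ for every $i$. This object is therefore $2\sqrt n\,Z$-Lipschitz.

Finally, take the largest allowed $\rho$ with $16na\le\varepsilon$. Then $\rho\ge\sqrt\varepsilon/C$, and $2\sqrt n\,Z\le CV\varepsilon^{-(n-1)/2}$. $\square$

## 6. Applications to Value Functions and Hamiltonian Maps

We first return to the setting of Theorem 1.1. If $x$ is regular for $L$ and $k_{[\alpha,\infty)}$ is the infinite bar of $(F_L)_x$, put $u_L(x)=-\alpha$. A nonzero morphism $k_{[\alpha,\infty)}\to k_{[\alpha',\infty)}$ exists only when $\alpha\le\alpha'$. Lemma 4.2 therefore shows that $u_L$ extends to a Lipschitz function on $N$.

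This function is the usual graph selector. When $L$ has a generating function quadratic at infinity, it is the minimax value function, up to a constant. We normalize it to vanish at a fixed point of $N$.

**COROLLARY 6.1.** *Let $k$ be finite, and let $(L_j)\subset\mathfrak L(N)$ have bounded volumes. Assume that the $L_j$ lie in a fixed disc bundle, or that $N$ is the standard flat torus. Then there are a single subsequence and continuous functions $u_\varphi$, indexed by the compactly supported Hamiltonian diffeomorphisms of $T^*N$, such that*
$$\sup_\varphi\|u_{\varphi(L_j)}-u_\varphi\|_\infty\to0.$$
*Along this subsequence, for every $\varphi$ and every $x_0\in N$,*
$$\partial_Gu_\varphi(x_0)\subset\limsup_{j\to\infty,\ x\to x_0}\partial_Gu_{\varphi(L_j)}(x).$$

*Proof.* An $(a,b)$-isomorphism induces nonzero morphisms in both directions between the infinite bars of regular stalks. Hence the oscillation of $u_L-u_{L'}$ is at most $\operatorname{dist}(L,L')\le\gamma(L,L')$. Since $\gamma$ is invariant under Hamiltonian diffeomorphisms,
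$$\sup_\varphi\|u_{\varphi(L_i)}-u_{\varphi(L_j)}\|_\infty\le\gamma(L_i,L_j).$$
Take the Cauchy subsequence provided by Theorem 3.2 or Theorem 3.3. The last assertion is Theorem 1.1, applied in a chart. $\square$

When $\varphi$ runs through a Hamiltonian flow, these value functions are the variational solutions of the Hamilton–Jacobi equation, up to a function of time. The convergence is thus uniform over all times and all compactly supported Hamiltonians.

The second application is a theorem of Rellich type, with exponent equal to half the dimension.

**COROLLARY 6.2.** *Let $k$ be finite, let $D\subset\mathbb R^{2\nu}$ be a ball, and let $M>0$. Consider the Hamiltonian diffeomorphisms $\varphi$ generated by Hamiltonians supported in $D$ and satisfying*
$$\int_D\|d\varphi\|^\nu\le M.$$
*They form a precompact set for Viterbo's distance.*

*Proof.* Following [20], identify $\overline{\mathbb R^{2\nu}}\times\mathbb R^{2\nu}$ linearly with the cotangent bundle of the diagonal, and compactify the diagonal to $S^{2\nu}$. The graph of $\varphi$ becomes an element $L_\varphi\in\mathfrak L(S^{2\nu})$. It agrees with the zero section outside a fixed compact set, and lies in a fixed disc bundle. Viterbo's distance between $\varphi$ and $\varphi'$ is $\gamma(L_\varphi,L_{\varphi'})$.

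The singular values of $d\varphi$ come in pairs $s_i,s_i^{-1}$, with $s_i\ge1$. The volume element of the graph is therefore
$$\prod_{i=1}^{\nu}(s_i+s_i^{-1})\le2^\nu\|d\varphi\|^\nu.$$
So the volumes of the $L_\varphi$ are bounded, and Theorem 3.2 applies. $\square$

## References

1. G. Ambrosioni, P. Biran and O. Cornea, Approximability for Lagrangian submanifolds, arXiv:2601.12506.
2. T. Asano, S. Guillermou, V. Humilière, Y. Ike and C. Viterbo, The γ-support as a micro-support, arXiv:2211.13945.
3. T. Asano and Y. Ike, Persistence-like distance on Tamarkin's category and symplectic displacement energy, *J. Symplectic Geom.* **18** (2020) 613–649.
4. U. Bauer and M. Lesnick, Induced matchings and the algebraic stability of persistence barcodes, *J. Comput. Geom.* **6** (2015) 162–191.
5. J.-P. Chassé, Lagrangian metric geometry with Riemannian bounds, preprint, 2024.
6. E. Çineli, V.L. Ginzburg and B.Z. Gürel, Topological entropy of Hamiltonian diffeomorphisms: a persistence homology and Floer theory perspective, *Math. Z.* **308** (2024).
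7. J.H.G. Fu, An extension of Alexandrov's theorem on second derivatives of convex functions, *Adv. Math.* **228** (2011) 2258–2267.
8. S. Guillermou, Sheaves and symplectic geometry of cotangent bundles, *Astérisque* **440** (2023).
9. S. Guillermou, M. Kashiwara and P. Schapira, Sheaf quantization of Hamiltonian isotopies and applications to nondisplaceability problems, *Duke Math. J.* **161** (2012) 201–245.
10. S. Guillermou and P. Schapira, Microlocal theory of sheaves and Tamarkin's non displaceability theorem, in *Homological Mirror Symmetry and Tropical Geometry*, Springer, 2014, 43–85.
11. S. Guillermou and N. Vichery, Viterbo's spectral bound conjecture for homogeneous spaces, preprint, 2022.
12. S. Guillermou and C. Viterbo, The singular support of sheaves is γ-coisotropic, arXiv:2203.12977.
13. S. Guillermou, C. Viterbo and B. Zhang, Density of fibers for the filtered Fukaya category of $T^*N$, arXiv:2602.21759.
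14. V. Humilière, On some completions of the space of Hamiltonian maps, *Bull. Soc. Math. France* **136** (2008) 373–404.
15. A.D. Ioffe, Approximate subdifferentials and applications I: The finite dimensional theory, *Trans. Amer. Math. Soc.* **281** (1984) 389–416.
16. A. Jourani, Limit superior of subdifferentials of uniformly convergent functions, *Positivity* **3** (1999) 33–47.
17. M. Kashiwara and P. Schapira, *Sheaves on Manifolds*, Springer, 1990.
18. D. Tamarkin, Microlocal condition for non-displaceability, in *Algebraic and Analytic Microlocal Analysis*, Springer, 2018, 99–223.
19. N. Vichery, Homological differential calculus, arXiv:1310.4845.
20. C. Viterbo, Symplectic topology as the geometry of generating functions, *Math. Ann.* **292** (1992) 685–710.
21. C. Viterbo, Metric and isoperimetric problems in symplectic geometry, *J. Amer. Math. Soc.* **13** (2000) 411–431.
22. C. Viterbo, Sheaf quantization of Lagrangians and Floer cohomology, arXiv:1901.09440.
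23. C. Viterbo, On the supports in the Humilière completion and γ-coisotropic sets, arXiv:2204.04133.
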